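# Sharp Privacy Bounds for the Final Model of Federated Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article determines how much the final model of noisy federated TD(λ) reveals about one agent's costs to an attacker who knows the whole state trajectory. The existing guarantee degrades linearly in the number of iterations $T$. We show that the squared Gaussian privacy parameter is $O(\log T)$ on every trajectory. With $K$ features, it is $O(K+\log(1/\delta))$ at all but a fraction $\delta$ of the iterations, so a random stopping time removes the dependence on the horizon. Both orders are optimal, and neither bound needs projection, mixing, or well-conditioned features. For a fixed cost function and small step-sizes, the worst-case order is exactly $\min\{K,\log(\alpha T)\}^{\kappa}$, where $\alpha$ is the step-size and $\kappa=\frac2\pi\arcsin\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}$.

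**Index Terms**—TD learning, federated learning, differential privacy, privacy amplification by iteration

## 1 Introduction

In many multi-agent reinforcement learning (RL) problems, everyone observes the state while each agent keeps its costs to itself. Zeng, Lin, Yang, and Liu [1] study temporal difference (TD) learning in this setting. Their master agent averages the workers' parameters and adds Gaussian noise at every iteration. They sum the privacy losses of the iterations, so the required noise variance is proportional to the horizon.

An outside attacker often sees only the model that is eventually deployed. This suggests a question: *how much does that model reveal about an agent's entire cost history when the trajectory is public?*

The algorithm of [1] has a useful structure here. Given the trajectory, it is linear in the costs. A cost enters only along the eligibility trace, and the update also forgets along that trace. Noise enters in every direction. A direction that retains costs for a long time therefore also retains noise for a long time. We determine how far these two effects cancel.

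Our results are listed below. "Loss" means the squared Gaussian privacy parameter, measured in a unit $\mu_0^2$ defined in Section 3.

- On every trajectory, the loss at iteration $T$ is at most $2\ln(1+2\alpha T)$.
- On every trajectory, the loss is $O(K+\ln(1/\delta))$ at all but a fraction $\delta$ of the iterations. This gives differential privacy (DP) with noise independent of the horizon and of the environment. We prove matching lower bounds for both estimates.
- When the secret is a fixed cost function, we find the exact small-step limit of the privacy curve. Its worst-case loss has order $\min\{K,\ln(\alpha T)\}^\kappa$. The loss is at most $2$ for reversible chains and for $\lambda=1$.
- At a fixed privacy level, the resulting worst-case utility loss has order $K^{1+\kappa}$.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat arbitrary cost sequences and fixed cost functions, respectively. Section 6 evaluates the bounds, and Section 7 concludes.

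## 2 Related Works

Private policy evaluation is studied in [2], [3], and reward privacy for Q-learning in [4]. The work closest to ours in its model is [1], whose algorithm we leave unchanged. The mean dynamics of TD(λ) are classical [5].

Hiding intermediate iterates can amplify privacy [6]. Random stopping also appears in [6], for a record that is used once, whereas our secret enters every update. For repeatedly used data, horizon-independent bounds are known under strong convexity or on a bounded domain [7], [8], [9]. They depend on a contraction rate or a diameter. The algorithm of [1] has no projection, its individual steps can expand distances, and its mean contraction rate can be arbitrarily small. Bravo, Flores-Mella, and Guzmán [10] obtain a logarithmic term for projected iterations that increase squared distances additively. Our logarithmic bound comes from a similar harmonic sum. We know of no earlier counterpart of the $K+\ln(1/\delta)$ law or of the privacy exponent $\kappa$.

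Several tools come from other areas. Telescoping energy arguments for TD on arbitrary sequences go back to Schapire and Warmuth [11]. Averaging over shifted dyadic grids is due to Garnett and Jones [12], and our tail bound is in the spirit of upcrossing inequalities [13]. The dimension bound in Lemma 6 resembles estimates of impulse responses by Hankel singular values [14]. Lemmas 6 and 7 are quantitative relatives of Kato's square root problem and of McIntosh's counterexample to it [15]. Feischl [16] proves a related sublinear growth bound for triangular matrix factors.

## 3 Problem Formulation

One master and $N$ workers observe a trajectory $s_0,s_1,\ldots$ in a finite state space. Worker $i$ has weight $c^i>0$, where $\sum_i c^i=1$, and receives costs $r_t^i$. Fix $\gamma\in(0,1)$ and $\lambda\in[0,1]$, and let $\beta=\gamma\lambda$. With features $\phi_t=\phi(s_t)\in\mathbb R^K$, define
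$$z_t=\beta z_{t-1}+\phi_t,\qquad z_{-1}=0,\qquad d_t=\phi_t-\gamma\phi_{t+1}.$$

**Algorithm 1.** Noisy federated TD(λ) (Algorithm 2 of [1], constant step-size)

> Start from public vectors $\theta_0^i$. For $t=0,1,\ldots$:
> 1. The master forms $x_t=\sum_i c^i\theta_t^i$.
> 2. It broadcasts $x_t+u_{t+1}$, with fresh noise $u_{t+1}\sim\mathcal N(0,\sigma^2I)$.
> 3. Worker $i$ sets $\theta_{t+1}^i=x_t+u_{t+1}+\alpha z_t(r_t^i-d_t^\top\theta_t^i)$.

Writing $r_t=\sum_i c^ir_t^i$, we get
$$x_{t+1}=F_tx_t+\alpha r_tz_t+u_{t+1},\qquad F_t=I-\alpha z_td_t^\top.\tag{1}$$

**Assumption 1.** *All costs lie in $[-R,R]$.*

**Assumption 2.** *The feature matrix $\Phi$ has full column rank, and $\|\phi(s)\|\le1$ for all $s$.*

**Assumption 3.** *The transition matrix $P$ is irreducible and aperiodic, with stationary distribution $\pi$.*

The attacker sees the trajectory, $T$, and the final model $x_T$. Our upper bounds also cover the last broadcast, by post-processing. They do not cover an attacker who records every broadcast. Two inputs are *neighbors* if they differ only in one worker's costs, possibly at all times.

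**Definition 1** ([17]). *Let $\delta_\mu(\epsilon)=\sup_E\{\mathcal N(\mu,1)(E)-e^\epsilon\mathcal N(0,1)(E)\}$. A mechanism is $\mu$-Gaussian DP if it is $(\epsilon,\delta_\mu(\epsilon))$-DP for every $\epsilon\ge0$.*

Two Gaussians with covariance $\Sigma$ and mean difference $m$ have exactly this curve, with $\mu=\sup_{v\ne0}v^\top m/\sqrt{v^\top\Sigma v}$. We use the constants
$$\Delta=2R\max_i c^i,\quad g=(1-\gamma)(1-\beta),\quad a=\frac{1-\gamma}{1-\beta},\quad \mu_0^2=\frac{\alpha\Delta^2}{g\sigma^2}.$$
The letters $c$ and $C$ without indices denote positive absolute constants.

## 4 Privacy on Every Trajectory

Fix a trajectory, and let $\mu_T$ be the least $\mu$ for which $x_T$ is $\mu$-Gaussian DP. For a vector $v_T$, define $v_t=F_t^\top v_{t+1}$ and $y_t=z_t^\top v_{t+1}$. By Eq. (1),
$$v_T^\top x_T=v_0^\top x_0+\alpha\sum_{t<T}r_ty_t+\sum_{t=1}^Tv_t^\top u_t.$$
The difference between neighboring sequences $(r_t)$ ranges over $[-\Delta,\Delta]^T$. Hence
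$$\frac{\mu_T^2}{\mu_0^2}=\sup_{v_T\ne0}\frac{\alpha g\left(\sum_{t<T}|y_t|\right)^2}{\sum_{t=1}^T\|v_t\|^2}.\tag{2}$$

### 4.1 Finite-Time Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\alpha\le(1-\gamma)(1-\beta)^2/9$. On every trajectory:*

*(1) For all $T\ge1$, $\ \mu_T^2\le2\mu_0^2\ln(1+2\alpha T)$.*

*(2) For all $\bar T\ge1$ and $\delta\in(0,1)$, all but at most $\delta\bar T$ of the times $T\in\{1,\ldots,\bar T\}$ satisfy*
$$\mu_T^2\le1200\,\mu_0^2\,\big(K+\ln(8/\delta)\big).$$

**Remark 1.** Draw $T$ uniformly from the integers in $(\bar T/2,\bar T]$, independently of everything else, and take
$$\sigma^2=\frac{1200\,\alpha\Delta^2\,(K+\ln(8/\delta))}{g\mu^2}.$$
Conditioning on the trajectory and on $T$ shows that the release is $(\epsilon,\delta_\mu(\epsilon)+2\delta)$-DP. This variance does not involve $\bar T$, $P$, or the conditioning of $\Phi$. The stopping time may be published.

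The proof uses three lemmas. The first finds time-dependent norms in which every step is a contraction.

**Lemma 1.** *Let $M_t=I+\alpha\gamma z_tz_t^\top-\alpha\beta z_{t-1}z_{t-1}^\top$. Under the conditions of Theorem 1,*
$$\tfrac89I\preceq M_t\preceq\tfrac{10}9I,\qquad M_{t+1}\succeq F_tM_tF_t^\top+\alpha g\,z_tz_t^\top.$$

**Proof.** Let $Z=1/(1-\beta)$. Then $\|z_t\|\le Z$ and $\alpha Z^2\le1/9$, which gives the first claim.

For a vector $v$, put $y=z_t^\top v$, $v'=F_t^\top v=v-\alpha yd_t$, $y_+=z_{t+1}^\top v$, and $y_-=z_{t-1}^\top v'$. Since $d_t=(1+\gamma\beta)z_t-\gamma z_{t+1}-\beta z_{t-1}$,
$$d_t^\top v=(1+\gamma\beta)y-\gamma y_+-\beta y_--\alpha\beta y\,z_{t-1}^\top d_t.$$
Also $\|v\|^2-\|v'\|^2=2\alpha y\,d_t^\top v-\alpha^2y^2\|d_t\|^2$ and $z_t^\top v'=y(1-\alpha z_t^\top d_t)$. Substituting and completing squares gives
$$\frac{v^\top M_{t+1}v-v'^\top M_tv'}{\alpha}=\gamma(y_+-y)^2+\beta(y_--y)^2+(2g+e_t)y^2,$$
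where
$$e_t=2\alpha\gamma z_t^\top d_t-\alpha^2\gamma(z_t^\top d_t)^2-2\alpha\beta z_{t-1}^\top d_t-\alpha\|d_t\|^2.$$
From $\|d_t\|\le2$, $\beta Z+1=Z$, and $\alpha Z\le g/9$, we get $|e_t|\le8\alpha Z+4\alpha^2Z^2\le g$. □

Let $C_t=M_t^{1/2}F_t^\top M_{t+1}^{-1/2}$ for $0\le t<\bar T$, and $C_t=I$ for all other integers $t$. Lemma 1 gives $\|C_t\|\le1$. For an integer interval $Q=[m,n)$, define
$$C_Q=C_m\cdots C_{n-1},\qquad\Psi(Q)=\|C_Q\|_F^2.$$
Then $0\le\Psi\le K$, and enlarging $Q$ at either end cannot increase $\Psi(Q)$. For $h=2^j$ with $j\ge1$, let
$$\eta_j(T)=\min\big\{1,\ \Psi([T-2h,T-h))-\Psi([T-4h,T-h))\big\}.$$
Choose $n$ with $\bar T\le2^n<2\bar T$, and set $\eta(T)=\sum_{j=1}^{n-2}\eta_j(T)$.

**Lemma 2.** *For $T\le\bar T$, $\ \mu_T^2\le\frac{40}9\mu_0^2\,(1+\eta(T))$.*

**Proof.** Let $\xi_T=M_T^{1/2}v_T$, $\xi_t=C_t\xi_{t+1}$ for $t<T$, and $E_k=\|\xi_{T-k}\|^2$. The sequence $E_k$ is non-increasing. By Lemma 1,
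$$\alpha g\,y_{T-k}^2\le E_{k-1}-E_k\quad(1\le k\le T),\qquad\sum_{k=0}^{T-1}E_k\le\frac{10}9\sum_{t=1}^T\|v_t\|^2.\tag{3}$$

Let $Q\subset Q'$ be the two intervals in the definition of $\eta_j(T)$. The matrix $C_Q^\top C_Q-C_{Q'}^\top C_{Q'}$ lies between $0$ and $I$ and has trace $\Psi(Q)-\Psi(Q')$. Its norm is therefore at most $\eta_j(T)$. Evaluating it at $\xi_{T-h}$ gives
$$E_{2h}-E_{4h}\le\eta_j(T)E_h.$$

Split $1\le k\le T$ into the block $[1,4]$ and the blocks $(2h,4h]$ with $2h<T$. Apply Cauchy–Schwarz within each block and then across blocks:
$$\alpha g\Big(\sum_t|y_t|\Big)^2\le\Big(\sqrt{4E_0}+\sum_j\sqrt{2h\,\eta_j(T)E_h}\Big)^2\le(1+\eta(T))\Big(4E_0+\sum_j2hE_h\Big).$$
Since $hE_h\le2\sum_{h/2<k\le h}E_k$, the last factor is at most $4\sum_{k<T}E_k$. Eqs. (2) and (3) finish the proof. □

The intervals defining $\eta_j(T)$ are not nested, so $\eta(T)$ does not telescope and can be much larger than $K$. The next lemma shows that this is rare.

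**Lemma 3.** *If $T$ is uniform on $\{1,\ldots,\bar T\}$, then $\mathbb E\,e^{\eta(T)/256}\le8e^K$.*

**Proof.** Shift the dyadic grid on $\mathbb Z$ by an integer that is uniform modulo $2^{n+1}$. Let $Q_j(T)$ be the cell of length $2^{j+3}$ containing $T$. Call the $16$ subcells of length $|Q|/16$ the children of $Q$, and put
$$\bar\eta(Q)=\max_{Q'\text{ child of }Q}\min\{1,\Psi(Q')-\Psi(Q)\}.$$

Fix $T$ and $h=2^j$. With probability $1/2$ over the shift, $Q_j(T)$ contains $[T-4h,T]$. In that case $[T-2h,T-h)$ contains a child of $Q_j(T)$, so monotonicity of $\Psi$ gives $\eta_j(T)\le\bar\eta(Q_j(T))$. Choosing also a uniform residue $i$ modulo $4$, we obtain
$$\eta(T)\le8\,\mathbb E_{\text{shift},\,i}\,Y(T),\qquad Y(T)=\sum_{\substack{1\le j\le n-2\\ j\equiv i\ (\mathrm{mod}\ 4)}}\bar\eta(Q_j(T)).\tag{4}$$

Now fix the shift and $i$, and let $T$ be uniform on a cell of length $2^{n+1}$. Given $Q_j$, the cell $Q_{j-4}$ is a uniformly chosen child. Let $D_j=\Psi(Q_{j-4})-\Psi(Q_j)\ge0$. At least one child has $D_j\ge\bar\eta(Q_j)$, and $1-e^{-x}\ge x/2$ on $[0,1]$. Hence
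$$\mathbb E[e^{-D_j}\mid Q_j]\le1-\bar\eta(Q_j)/32\le e^{-\bar\eta(Q_j)/32}.$$
Successive conditioning over $j\equiv i$ gives $\mathbb E\exp(Y/32-\sum_jD_j)\le1$. The sum $\sum_jD_j$ telescopes and is at most $K$, so $\mathbb E\,e^{Y/32}\le e^K$.

Two cells of length $2^{n+1}$ cover $\{1,\ldots,\bar T\}$, and their total length is less than $8\bar T$. Jensen's inequality applied to Eq. (4) gives the claim. □

**Proof of Theorem 1.** Part (2) follows from Lemma 2, Lemma 3, and Markov's inequality.

For part (1), summation by parts in Eq. (3) gives $\alpha g\sum_kk\,y_{T-k}^2\le\frac{10}9\sum_t\|v_t\|^2$. Also $g\,y_t^2\le\|v_{t+1}\|^2$, since $g\|z_t\|^2\le1$. Therefore
$$\alpha g\sum_{k=1}^T\Big(k+\frac1{2\alpha}\Big)y_{T-k}^2\le2\sum_{t=1}^T\|v_t\|^2.$$
Apply Cauchy–Schwarz in Eq. (2), using $\sum_{k=1}^T(k+\frac1{2\alpha})^{-1}\le\ln(1+2\alpha T)$. □

### 4.2 Lower Bound

**Theorem 2.** *Let $K\ge1$, $0<\delta\le1/8$, and $\tau\ge8/a$. There is an environment satisfying Assumptions 2 and 3 with the following property. For all sufficiently small $\alpha$, on some trajectory of positive probability, more than a fraction $\delta$ of the times $T\le\tau/\alpha$ satisfy*
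$$\mu_T^2\ge c\,\mu_0^2\min\{\ln(a\tau),\ K+\ln(1/\delta)\}.$$

**Remark 2.** When also $\tau\ge a^{-2}$, Theorems 1 and 2 match up to absolute constants, including their dependence on $\gamma$ and $\lambda$. Taking $\delta$ small shows that the logarithm in Theorem 1(1) is necessary even for $K=1$.

We use a standard averaging argument.

**Lemma 4.** *Let $\sigma^2=\alpha\bar\sigma^2$ and $\alpha\to0$. The trajectory and costs may depend on $\alpha$. Suppose that, for bounded functions $B(\cdot)$ and $b(\cdot)$ and every $s\le\tau<\infty$,*
$$\alpha\sum_{t<s/\alpha}z_td_t^\top\to\int_0^sB,\qquad\alpha\sum_{t<s/\alpha}r_tz_t\to\int_0^sb.$$
*If $\alpha T\to s\le\tau$, the mean and covariance of $x_T$ converge to $m(s)$ and $\Sigma(s)$, where*
$$\dot m=-Bm+b,\quad\dot\Sigma=-B\Sigma-\Sigma B^\top+\bar\sigma^2I,\quad m(0)=x_0,\quad\Sigma(0)=0.\tag{5}$$

**Proof.** By Eq. (1), the mean and covariance follow Euler steps for Eq. (5) with coefficients $z_td_t^\top$ and $r_tz_t$, up to $O(\alpha^2)$ per step. Their interpolations are uniformly bounded and Lipschitz, so they have uniformly convergent subsequences. The coefficients are bounded and converge weakly. Every limit therefore solves Eq. (5), whose solution is unique. □

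**Proof of Theorem 2.** The ratio $\mu_T/\mu_0$ does not depend on $\sigma$, so we may apply Lemma 4. Take all transition probabilities positive. Unneeded features are supported on states that the trajectory never visits.

Both trajectories below change state $o(1/\alpha)$ times. In Lemma 4 we may thus replace $z_t$ by $\phi_t/(1-\beta)$ and $d_t$ by $(1-\gamma)\phi_t$. Measure time as $a\alpha t$, write the cost difference as $\Delta\rho$ with $|\rho|\le1$, and rescale the mean difference and the covariance. The limiting value of $\mu_T^2/\mu_0^2$ is then at least $m^\top\Sigma^{-1}m$, where
$$\dot m=-\overline{\phi\phi^\top}\,m+\overline{\rho\phi},\qquad\dot\Sigma=-\overline{\phi\phi^\top}\,\Sigma-\Sigma\,\overline{\phi\phi^\top}+I,\qquad m(0)=0,\quad\Sigma(0)=0.$$
Bars denote local time averages.

*One feature.* Let $n\ge1$ be the largest integer with $2\cdot4^n\le\min\{a\tau,1/\delta\}$. Visit states $n,n-1,\ldots,0$ in this order, staying in state $j$ for time $4^j$. Take $\phi(j)=2^{-j}\sqrt{\ln2}$ and $\rho=1$.

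Stop at any time $s$ in the last phase. Then $m=\int_0^s\phi v$ and $\Sigma=\int_0^sv^2$, where $v(u)=\exp(-\int_u^s\phi^2)$. During phase $j$ we have $2^{-j-1}\le v\le2^{1-j}$. Thus $m\ge n\sqrt{\ln2}/2$ and $\Sigma\le8n$, so $m^2/\Sigma\ge n/50$.

The last phase occupies a fraction greater than $\frac344^{-n}\ge\frac32\delta$ of the run. Scaling down the feature stretches the run to length $a\tau$ without changing this fraction or $m^2/\Sigma$.

*Many features.* Let $n\le K$ be the largest integer with $2\cdot4^n\le a\tau$. Use the $2^n$ feature vectors $(\pm2^{-1},\ldots,\pm2^{-n})$. Cycle through them, staying $\lceil\alpha^{-1/2}\rceil$ iterations at each. Then $\overline{\phi\phi^\top}=\operatorname{diag}(4^{-k})$.

Stop at any time $s\ge4^n$; these times make up at least half of the run. Let $\rho$ be the sign of the $k$th feature during $[s-4^k,s-4^{k-1})$, and zero at all remaining times. Then $m_k=2^k(e^{-1/4}-e^{-1})$, and $\Sigma$ is diagonal with $\Sigma_{kk}\le4^k/2$. Hence $m^\top\Sigma^{-1}m\ge n/3$.

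The larger of the two values of $n$ is at least $c\min\{\ln(a\tau),K+\ln(1/\delta)\}$. □

## 5 Privacy of the Cost Function

Theorem 2 uses unusual trajectories or time-varying costs. In [1], the secret is a fixed cost function and the trajectory is drawn from $P$. We now show that the loss is smaller in this model, although still unbounded.

Given the trajectory, let the costs be independent, with the law of $r_t^i$ depending only on $i$ and $(s_t,s_{t+1})$. Neighbors differ in one worker's cost laws. Let $\delta_{\alpha,T}(\epsilon)$ be the least $\delta$ for which releasing the trajectory and $x_T$ is $(\epsilon,\delta)$-DP. Throughout this section, Assumptions 1–3 hold and $\sigma^2=\alpha\bar\sigma^2$.

### 5.1 Asymptotic Analysis

Let $D=\operatorname{diag}(\pi)$, and let $\bar r(s)=\mathbb E[r_t\mid s_t=s]$. The stationary means of $z_td_t^\top$ and $r_tz_t$ are [5]
$$B=\Phi^\top Df(P)\Phi,\qquad b=\Phi^\top D(I-\beta P)^{-1}\bar r,\qquad\text{where }f(\zeta)=\frac{1-\gamma\zeta}{1-\beta\zeta}.$$
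For a matrix $L$ and a vector $v$, write
$$v(t)=e^{-tL}v,\qquad w=\int_0^\tau v(t)\,dt,\qquad E=\int_0^\tau\|v(t)\|^2dt,\qquad|x|_L^2=x^\top Lx.$$
With $L=B^\top$, define
$$\mu(\tau)=\sup_{v\ne0,\ \|\rho\|_\infty\le\Delta}\frac{\langle\Phi w,(I-\beta P)^{-1}\rho\rangle_\pi}{\bar\sigma\sqrt E}.\tag{6}$$

**Theorem 3.** *If $\alpha\to0$ and $\alpha T\to\tau\in(0,\infty]$, then $\delta_{\alpha,T}(\epsilon)\to\delta_{\mu(\tau)}(\epsilon)$ for every $\epsilon\ge0$.*

**Proof.** Allow the cost laws to vary with $\alpha$. By compactness, we may assume that their means converge. Given the trajectory and costs, $x_T$ is Gaussian with some parameters $(m_T,\Sigma_T)$. We claim that these converge in probability to $(m(\tau),\Sigma(\tau))$ from Eq. (5).

For finite $\tau$, the hypotheses of Lemma 4 hold in probability. Indeed, $z_t$ is uniformly approximated by functions of finitely many recent states, so the ergodic theorem applies, and the centered costs contribute variance $O(\alpha)$. Passing to almost surely convergent subsequences proves the claim.

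For $\tau=\infty$, note that $B+B^\top\succ0$ by Eq. (7) below. Choose $\tau_1$ with $\|e^{-\tau_1B}\|\le1/4$. The product of the $F_t$ over a block of $\lfloor\tau_1/\alpha\rfloor$ steps is bounded. It converges in probability to $e^{-\tau_1B}$, uniformly in the initial state and trace. For small $\alpha$, its squared norm therefore has conditional mean at most $1/4$. Recursion over blocks bounds $\mathbb E\|m_t\|^2$ and $\mathbb E\|\Sigma_t\|$ uniformly in $t$ and $\alpha$. Apply the finite case to the last $\lfloor\tau'/\alpha\rfloor$ steps, and then let $\tau'\to\infty$.

Since $\Sigma(\tau)\succ0$, the law of the release is within $o(1)$ in total variation of the product of the trajectory law and $\mathcal N(m(\tau),\Sigma(\tau))$. We have $v^\top\Sigma(\tau)v=\bar\sigma^2E$. Changing $\bar r$ by $\rho$ changes $v^\top m(\tau)$ by the numerator of Eq. (6). The possible changes are exactly those with $\|\rho\|_\infty\le\Delta$, which proves the theorem. □

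### 5.2 Privacy and Utility Analysis

Define
$$\omega=\arcsin\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda},\qquad\kappa=\frac{2\omega}\pi\in[0,1).$$

**Theorem 4.** *(1) Let $\Lambda=\min\{2K,\ln(1+4\tau)\}$. In every environment,*
$$\mu(\tau)^2\le\mu_0^2\min\{\Lambda,\ 1100(1+\Lambda)^\kappa\}.$$
*If $P$ is reversible or $\lambda=1$, then $\mu(\tau)^2\le2\mu_0^2$.*

*(2) For every $K$ and every $\tau\in[64/a,\infty]$, some environment with $K$ features has*
$$\mu(\tau)^2\ge c\,(1-\beta)^2\mu_0^2\min\{K,\ln(a\tau)\}^\kappa.$$

**Remark 3.** The exponent is exact for every $\gamma$ and $\lambda$. The prefactors differ by a multiple of $(1-\beta)^2$, which is an absolute constant for TD(0).

The angle $\omega$ arises as follows. With $p=(1-\gamma\beta)/(1-\beta^2)$,
$$f(P)=pI-p\sin\omega\,(P-\beta I)(I-\beta P)^{-1}.$$
The operator $(P-\beta I)(I-\beta P)^{-1}$ is a contraction on $L^2(\pi)$, because
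$$\|(I-\beta P)x\|_\pi^2-\|(P-\beta I)x\|_\pi^2=(1-\beta^2)(\|x\|_\pi^2-\|Px\|_\pi^2)\ge0.$$
Call a real matrix $G$ *sectorial* if $x^*Gx$ lies in the closed sector $|\arg\zeta|\le\omega$ for all complex $x$. The disc with center $p$ and radius $p\sin\omega$ lies in this sector and meets the real axis in $[a,(1+\gamma)/(1+\beta)]$. Thus $L=B^\top$ is sectorial, and
$$\|L\|\le2,\qquad|x|_L^2\ge a\|\Phi x\|_\pi^2.\tag{7}$$

Four lemmas lead to Theorem 4.

**Lemma 5.** *If $G\in\mathbb R^{n\times n}$ is sectorial and $\sum_{k\le j}|G_{kj}|\le\Omega$, then $\sum_{k,j}G_{kj}\le2e(2n)^\kappa\Omega$.*

**Proof.** The case $n=1$ is immediate. By taking limits, we may assume $\omega,\Omega>0$. Let $h_m=\sum_{k-j=m}G_{kj}$. Testing $G$ on $(e^{-\mathrm ij\theta})_j$ shows that $\sum_mh_me^{\mathrm im\theta}$ lies in the sector. Add the nonnegative number $2\Omega-h_0-2\sum_{m>0}h_{-m}\cos m\theta$. The result is $W(e^{\mathrm i\theta})$, where
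$$W(\zeta)=2\Omega+\sum_{m=1}^{n-1}(h_m-h_{-m})\zeta^m.$$
Hence $W(1)\ge\sum_{k,j}G_{kj}$, and $W$ maps the unit circle into the sector. By convexity and the maximum principle, it maps the open disc into the open sector.

The function $W^{1/\kappa}$ thus has positive real part, and the Schwarz lemma gives
$$|W(\zeta)|\le2\Omega\Big(\frac{1+|\zeta|}{1-|\zeta|}\Big)^\kappa.$$
The maximum principle for $W(\zeta)/\zeta^{n-1}$ on $|\zeta|\ge r$ gives $|W(1)|\le r^{1-n}\max_{|\zeta|=r}|W(\zeta)|$. Take $r=1-1/n$. □

**Lemma 6.** *If $L\in\mathbb R^{K\times K}$ is sectorial and $\|L\|\le2$, then for finite $\tau$,*
$$|w|_L^2\le E\min\{\Lambda,\ 1100(1+\Lambda)^\kappa\}.$$

**Proof.** Let $\ell=\int_0^\tau|v(t)|_L\,dt$, which we may assume is positive. Clearly $|w|_L\le\ell$. We first show that $\ell^2\le\Lambda E$.

Since $\frac d{dt}\|v(t)\|^2=-2|v(t)|_L^2$, integration by parts gives $\int_0^\tau(t+\frac14)|v(t)|_L^2dt\le E$. Cauchy–Schwarz yields $\ell^2\le E\ln(1+4\tau)$.

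Next, for the standard basis $(e_k)$,
$$|v(2t)|_L^2\le\|v(t)\|^2\sum_k|e^{-tL}e_k|_L^2,\qquad\int_0^\infty|e^{-tL}e_k|_L^2\,dt\le\tfrac12.$$
Hence $\ell=2\int_0^{\tau/2}|v(2t)|_L\,dt\le\sqrt{2KE}$.

For the second bound, take $t_0=0$ and $t_j=2^{j-J}\tau$ for $1\le j\le J$, with $J$ so large that $t_1\le1/4$. Put
$$w_j=\int_{t_{j-1}}^{t_j}v(t)\,dt,\qquad q_j=\sqrt{t_j}\,\|v(t_{j-1})\|.$$
Since $\|v(t)\|$ is non-increasing, $q_j^2\le4\int_{t_{j-2}}^{t_{j-1}}\|v(t)\|^2dt$ for $j\ge2$. Also $q_1^2\le eE$, because $\|v(t)\|\ge e^{-2t}\|v\|$. Thus $\sum_jq_j^2\le7E$.

We have $\|w_k\|\le\sqrt{t_k}\,q_k$ and $\|Lw_j\|=\|v(t_{j-1})-v(t_j)\|\le2q_j/\sqrt{t_j}$. Therefore
$$\sum_{k\le j}|w_k^\top Lw_j|\le2\sum_{k\le j}2^{(k-j)/2}q_kq_j\le49E.\tag{8}$$

Group consecutive indices, closing a group as soon as its sum of $|w_j|_L$ reaches $E/\ell$. This produces $n\le1+\ell^2/E\le1+\Lambda$ groups. Let $\bar w_1,\ldots,\bar w_n$ be the sums of the $w_j$ over the groups.

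In each group, the terms $|w_j|_L$ before the last have total less than $E/\ell$, and these totals add up to at most $\ell$. It follows that
$$\sum_k|\bar w_k|_L^2\le2E+2\sum_j|w_j|_L^2.$$
By Eq. (8), the sectorial matrix $G_{kj}=\bar w_k^\top L\bar w_j$ satisfies $\sum_{k\le j}|G_{kj}|\le100E$. Its entries sum to $|w|_L^2$, so Lemma 5 gives the bound. □

For the lower bound, let $S$ be the $n\times n$ lower shift matrix, and set
$$G=(I-S)^{-\kappa},\qquad D_0=\operatorname{diag}(1,4^{-1},\ldots,4^{1-n}),\qquad L_n=D_0^{1/2}GD_0^{1/2}.$$

**Lemma 7.** *For $L=L_n$ and $\tau\ge4^{n+1}$, some $v\ne0$ satisfies $|w|_L^2\ge n^\kappa E/8$.*

**Proof.** We have $L=(I-S/2)^{-\kappa}D_0$. The binomial series gives $\|L\|\le2$ and $\|I-(I-S/2)^\kappa\|\le1/2$.

Let $\xi(t)=e^{-tL}D_0^{-1/2}\mathbf 1$, $v(t)=L\xi(t)$, and $V(t)=\xi(t)^\top D_0\xi(t)$. Since $D_0\xi=(I-S/2)^\kappa v$,
$$\dot V=-2v^\top(I-S/2)^\kappa v\le-\|v\|^2\le-\tfrac49\|D_0\xi\|^2\le-4^{-n}V.$$
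Hence $E\le V(0)=n$ and $V(\tau)\le e^{-4}n$.

Summing the coefficients of $(1-\zeta)^{-\kappa}$ once and twice gives
$$\|G\|\le\prod_{j=1}^{n-1}\Big(1+\frac\kappa j\Big)\le en^\kappa,\qquad\mathbf 1^\top G\mathbf 1=n\prod_{j=2}^n\Big(1+\frac\kappa j\Big)\ge\frac{n^{1+\kappa}}2,$$
where we used $1+\kappa/j\ge(1+1/j)^\kappa$. Thus $|\xi(0)|_L^2\ge n^{1+\kappa}/2$ and $|\xi(\tau)|_L^2\le e^{-3}n^{1+\kappa}$. Since $w=\xi(0)-\xi(\tau)$, we get $|w|_L^2\ge n^{1+\kappa}/8$. □

**Lemma 8.** *Let $L=aL_n/(4n)$ and $a'=a(1+\sin\omega)$. There is a finite chain with positive transition probabilities and $n$ features such that $B^\top=L$, $\|\phi(s)\|^2\le1/2$, and for all $x$,*
$$\|\Phi x\|_\pi^2=|x|_L^2/a',\qquad\mathbb E_\pi|\Phi x|\ge\|\Phi x\|_\pi/\sqrt3.$$

**Proof.** First let $\omega>0$. For complex $x\ne0$,
$$x^*Gx=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm i\theta})^{-\kappa}\Big|\sum_jx_je^{\mathrm ij\theta}\Big|^2d\theta$$
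lies in the open sector. Hence $L^\top=H^{1/2}(I+J)H^{1/2}$, where $H\succ0$, $J$ is real and skew-symmetric, and $\|J\|<\tan\omega$.

In an orthonormal basis, $J$ consists of blocks $\left(\begin{smallmatrix}0&y\\-y&0\end{smallmatrix}\right)$ and scalar zero blocks, for which we put $y=0$. Since $a'=p\cos^2\omega$,
$$|a'(1+\mathrm iy)-p|^2=p^2(\sin^4\omega+y^2\cos^4\omega)<p^2\sin^2\omega.$$
Thus $a'(1+\mathrm iy)=f(q)$ for some $|q|<1$, with $q$ real if $y=0$. If $\omega=0$, then $J=0$ and $f\equiv a'=1$, and we take $q=0$.

For a $2\times2$ block, choose $m\ge3$ so that $q$ is interior to the convex hull of the $m$th roots of unity. Take a multiplicative random walk on these roots whose step law is strictly positive with mean $q$. The functions $\sqrt2\operatorname{Re}s$ and $\sqrt2\operatorname{Im}s$ are centered and orthonormal, and $f(P)$ acts on them by $a'\left(\begin{smallmatrix}1&y\\-y&1\end{smallmatrix}\right)$. For a scalar block, use the function $s$ for a walk on $\{\pm1\}$ with mean step $q$.

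Run these walks independently and rotate back to the original basis. This gives a vector $\psi(s)$ of orthonormal functions with $\|\psi(s)\|^2=n$. Set $\phi=(H/a')^{1/2}\psi$. Then $B=L^\top$, $\Phi^\top D\Phi=H/a'$, and $\|\phi\|^2\le n\|H\|/a\le1/2$.

Finally, $\Phi x$ is a sum of independent centered terms, each bounded by $\sqrt2$ times its standard deviation. Therefore $\mathbb E_\pi(\Phi x)^4\le3\|\Phi x\|_\pi^4$, and Hölder's inequality gives the last claim. □

**Proof of Theorem 4.** (1) The numerator of Eq. (6) is at most $\Delta\|\Phi w\|_\pi/(1-\beta)$. By Eq. (7),
$$\mu(\tau)^2\le\mu_0^2\sup_{v\ne0}|w|_L^2/E.$$
Apply Lemma 6, passing to the limit if $\tau=\infty$. If $P$ is reversible or $\lambda=1$, then $L$ is symmetric. Diagonalizing it shows that the supremum is the largest value of $2\tanh(\nu\tau/2)$ over its eigenvalues $\nu$, which is at most $2$.

(2) Let $n=\min\{K,\lfloor\log_{64}(a\tau)\rfloor\}$, and use the environment of Lemma 8. If $n<K$, append $K-n$ independent fair signs to the state, resampled at every step, and use them as features scaled by $(2K)^{-1/2}$. This only adds a separate diagonal block to $B$.

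The ratio $|w|_L^2/E$ is unchanged when $L$ is divided and $\tau$ multiplied by the same number. Since $a\tau/(4n)\ge4^{n+1}$, Lemma 7 supplies $v$ with $|w|_L^2\ge n^\kappa E/8$. Choose
$$\rho=\tfrac\Delta2(I-\beta P)\operatorname{sign}(\Phi w),$$
so that $\|\rho\|_\infty\le\Delta$. Eq. (6), Lemma 8, and $a'\le2a$ give
$$\mu(\tau)^2\ge\frac{\Delta^2|w|_L^2}{12a'\bar\sigma^2E}\ge\frac{(1-\beta)^2\mu_0^2\,n^\kappa}{192}.\qquad\square$$

We measure the utility loss by $U=\operatorname{tr}(\Phi^\top D\Phi\,\Sigma(\infty))$. This is the mean squared $\pi$-distance between the limiting noisy value function and the TD fixed point.

**Theorem 5.** *Choose $\bar\sigma$ so that $\mu(\infty)=\mu$, and let $U_0=K\Delta^2/((1-\gamma)^2\mu^2)$. Then $U\le CK^\kappa U_0$ in every environment, and $U\ge c(1-\beta)^2K^\kappa U_0$ in some environment. If $P$ is reversible or $\lambda=1$, then $U\le U_0$.*

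**Proof.** Let $H=(B+B^\top)/2$. Taking traces in the stationary form of Eq. (5) gives $\operatorname{tr}(H\Sigma(\infty))=K\bar\sigma^2/2$. By Eq. (7), $U\le K\bar\sigma^2/(2a)$. In the environment of Lemma 8 with $n=K$, we have $U=K\bar\sigma^2/(2a')$. Apply Theorem 4 and $ga=(1-\gamma)^2$. □

**Remark 4.** These lower bounds concern Algorithm 1, not all private mechanisms. By Eq. (7), the value function at the exact fixed point has $\pi$-sensitivity at most $\Delta/(1-\gamma)$. A mechanism that knows this point and $\Phi^\top D\Phi$ can therefore attain $U_0$. Algorithm 1 attains $U_0$ up to a constant in every environment once $\lambda$ is close enough to $1$ that $\kappa\ln K\le1$.

## 6 Evaluation of the Bounds

The figures here are computed from the formulas above. Composing the $T$ Gaussian steps in Eq. (1) gives $\mu_T^2\le a\alpha T\mu_0^2$. For $\gamma=0.9$, $\lambda=0$, $\alpha=0.01$, and $T=10^6$, this is $1000\mu_0^2$. Theorem 1(1) gives less than $20\mu_0^2$, so the final model has the same guarantee with one fiftieth of the noise variance.

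The exponent $\kappa$ decreases as the trace becomes longer:

| | $\lambda=0$ | $\lambda=0.5$ | $\lambda=0.9$ | $\lambda=1$ |
|---|---|---|---|---|
| $\gamma=0.5$ | 0.33 | 0.18 | 0.04 | 0 |
| $\gamma=0.9$ | 0.71 | 0.55 | 0.22 | 0 |
| $\gamma=0.99$ | 0.91 | 0.85 | 0.63 | 0 |

The constants $1200$ and $1100$ are not optimized. The bounds containing them identify orders of growth, while Theorem 1(1) is the one to use at practical horizons.

## 7 Conclusion

For long runs, the worst-case $(1-\delta)$-quantile of the privacy loss of the final model has order $\mu_0^2\min\{\ln(\alpha\bar T),K+\ln(1/\delta)\}$. For a fixed cost function and small step-sizes, the loss has the smaller exact exponent $\kappa$, and unbounded growth requires a non-reversible chain with $\lambda<1$. Two questions remain open: a non-asymptotic version of Theorem 4 that is uniform over environments, and the factor $(1-\beta)^2$ between its upper and lower bounds.
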